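# Sequential allocation without a clock: which regret rates can an index policy attain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `KL-UCB` indices of Cappé, Garivier, Maillard, Munos and Stoltz [*Ann. Statist.* **41** (2013) 1516–1541] are asymptotically optimal for the stochastic bandit problem. Unlike Gittins indices, they depend on the current round. We determine what is lost when an index may use only the rewards of its own arm and a random seed, ties being broken by label. The results hold for any fixed number $K\ge2$ of arms, in one-parameter exponential families and for bounded rewards.

If such a policy has regret $O(\sqrt T)$ on each problem, then on every problem with interior means, the expected number of draws of every suboptimal arm exceeds every power of $\log T$. This is sharp. Our main result is a characterization. Regret rates of at most $\sqrt T$, prescribed on a countable dense family of intervals of means, can be achieved simultaneously if and only if their *compositions* along disjoint intervals are eventually at least $\log T$. Fractional iterates of the logarithm give trade-offs that cannot be improved.

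By contrast, for rewards in $[0,1]$ with best mean below $1$, an index that also knows the date of its arm's last draw attains the Burnetas–Katehakis bound.

## 1. Introduction

An index policy for a multi-armed bandit gives each arm a score and draws the arm whose score is largest. In the discounted Bayesian theory of Gittins (1979), the score is a function of what the arm has produced so far. It does not move while the arm waits, so one score is recomputed per round, and the comparison of two arms never involves a third.

The frequentist theory has its own indices, the upper confidence bounds of Lai and Robbins (1985), Agrawal (1995) and Burnetas and Katehakis (1996). Cappé et al. (2013), who present `KL-UCB` as an index policy in the tradition of Gittins, use

$$U_a(t)=\sup\Big\{\operatorname E(\nu):\ \nu\in\mathcal D,\ \operatorname{KL}\big(\Pi_{\mathcal D}(\widehat\nu_a(t)),\nu\big)\le \frac{f(t)}{N_a(t)}\Big\},\qquad f(t)\approx\log t. \tag{1}$$

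Here $N_a(t)$ is the number of draws of arm $a$, and $\Pi_{\mathcal D}(\widehat\nu_a(t))$ is its empirical distribution projected on the model $\mathcal D$. For exponential families and for finitely supported bounded rewards, they obtain finite-time versions of

$$\mathbb E[N_a(T)]\le\frac{\log T}{\mathcal K_{\inf}(\nu_a,\mu^\star)}\,(1+o(1)), \tag{2}$$

where $\mathcal K_{\inf}(\nu,\mu)=\inf\{\operatorname{KL}(\nu,\nu'):\nu'\in\mathcal D,\ \operatorname E(\nu')>\mu\}$. This matches the classical lower bounds. General bounded rewards were treated later by Agrawal, Juneja and Koolen (2021) and Garivier et al. (2022).

The index (1) differs from a Gittins index in two ways: it reads the round $t$, and it changes while the arm waits. When the horizon $T$ is known, both features can be removed by using $T$ in place of $t$ [see, e.g., Garivier et al. (2022)]. We ask how much of (2) survives their removal when the horizon is unknown. We call the resulting policies *clock-free*.

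The closest earlier work is Gore and Kalyanakrishnan (2026), who show that such indices cannot be optimal. In their argument, the suboptimal arms of a three-armed problem replay a two-armed problem on an exponentially compressed time scale, so the regret cannot be polylogarithmic on both problems. The idea that the regrets of different problems get composed is thus already in their work. Our purpose is to find which rates *are* attainable. To our knowledge, the following results are new.

First, the failure occurs on every problem with interior means, and already with two arms. If a clock-free policy has regret $O(\sqrt T)$ on each problem, then

$$\frac{\log \mathbb E[N_a(T)]}{\log\log T}\longrightarrow\infty$$

for every suboptimal arm (Theorem 1). The divergence can be arbitrarily slow (Corollary 3).

Second, suppose that such a policy has regret $O(r_1),\dots,O(r_k)$ on problems whose means span $k$ disjoint interior intervals, listed from left to right. Then

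$$r_1\circ r_2\circ\cdots\circ r_k\,(T)\ \ge\ \log T\qquad\text{for all large }T \tag{3}$$

(Theorem 2). Our main result is that (3) is the only obstruction. Any countable dense system of rates that satisfies it is achieved by one deterministic index (Theorem 3). For example, a clock-free policy can have regret $O(\exp\exp\sqrt{\log\log T})$ on all problems, but none has regret $O(\exp((\log\log T)^{100}))$ on all problems. The criterion is the same for two Bernoulli arms as for any number of arms with merely integrable rewards. The model, which governs (2) through $\mathcal K_{\inf}$, plays no part in it.

Third, only one of the two features of (1) is needed. For rewards in $[0,1]$ with $\mu^\star<1$, we give a variant of empirical `KL-UCB` that satisfies (2) although an arm reads the clock, and changes its index, only when it is drawn (Theorem 4).

**Outline.** Section 2 fixes the notation. Section 3 defines clock-free policies and develops the analysis common to the lower bounds, which are stated in Section 4. Section 5 gives the matching algorithm and the characterization. Section 6 treats indices that know the date of their last draw. The theorems are proved in the Appendix.

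## 2. Setup and notation

There are $K\ge2$ arms. The successive rewards $X_{a,1},X_{a,2},\dots$ of arm $a$ are i.i.d. with distribution $\nu_a\in\mathcal D$ and mean $\mu_a=\operatorname E(\nu_a)$, independently across arms. A *problem* is a tuple $(\nu_1,\dots,\nu_K)$. We write $\mu^\star=\max_a\mu_a$, and the regret is $R_T=\sum_a(\mu^\star-\mu_a)\mathbb E[N_a(T)]$. Constants in $O(\cdot)$ may depend on the problem and on the policy.

### 2.1. Models

In Sections 3–5 we assume that there is a nonempty open interval $I$ such that:

- every distribution in $\mathcal D$ has a finite mean, which lies in the closure of $I$;
- $\mathcal D$ contains a family $(\nu^x)_{x\in I}$ with $\operatorname E(\nu^x)=x$ and $\operatorname{KL}(\nu^x,\nu^y)<\infty$ for $x<y$.

Means in $I$ are called *interior*. Regular one-parameter exponential families satisfy this assumption. So do the distributions on $[0,1]$ and the finitely supported ones (take Bernoulli distributions), and the class of all integrable distributions (take Gaussian ones).

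### 2.2. Rates

A policy is *reasonable* if $R_T=O(\sqrt T)$ on each problem in $\mathcal D$. This is weaker than the usual requirement that $R_T=o(T^\beta)$ for all $\beta>0$.

A *rate* is a nondecreasing unbounded function $r:[1,\infty)\to[1,\infty)$ such that $r(v)\le\sqrt v$ for all large $v$.

For $\operatorname E(\nu')<\operatorname E(\nu)$, consider the $K$ problems in which one arm has distribution $\nu$ and all others have distribution $\nu'$. We denote by $S_{\nu',\nu}(T)$ the largest, over these problems, of the expected total number of suboptimal draws in $T$ rounds.

## 3. Clock-free index policies

> **Algorithm 1: A clock-free index policy (generic form).**
>
> *Parameters:* a random seed $W$, independent of the rewards, whose distribution does not depend on the problem; measurable real functions $g_{a,n}$, for $n\ge0$.
>
> After $n$ draws, arm $a$ has index $G_{a,n}=g_{a,n}(X_{a,1},\dots,X_{a,n},W)$.
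>
> At round $t+1$, draw the arm maximizing $G_{a,N_a(t)}$. Ties go to the smallest label.

The functions may depend on the arm, on $K$ and on $\mathcal D$. They need not be monotone, and all arms may share the seed. Some restriction on ties is necessary, because a constant index with arbitrary tie-breaking can imitate any policy.

**Example 1.** Discounted Gittins indices are clock-free. So is (1) when $f(t)$ is replaced by any function of $N_a(t)$.

**Example 2.** Suppose that arm $a$ is drawn with probability proportional to a positive weight $w_{a,N_a(t)}$ computed from its own rewards. Let the seed consist of independent standard exponential variables $E_{a,i}$. By lack of memory, the index $G_{a,n}=-\sum_{i=0}^nE_{a,i}/w_{a,i}$ generates the same process. This is Rubin's embedding [see Davis (1990)].

Thompson sampling is not clock-free, since it resamples the score of every arm at every round.

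### 3.1. General analysis

Fix a clock-free policy. For $n\ge1$, the *priority* of the $n$th draw of arm $a$ is

$$P_{a,n}=\Big(\min_{0\le i<n}G_{a,i},\,-a\Big).$$

Priorities are compared in the lexicographic order $\succ$. The running minimum is the prevailing charge of Weber (1992). For $a\ne b$, let

$$q_{ab}(\nu,n;\nu',m)=\mathbb P\{P_{a,n}\succ P_{b,m}\},$$

computed when arm $a$ has distribution $\nu$ and arm $b$ has distribution $\nu'$. This number does not depend on the other arms. It is nondecreasing in $m$, and $q_{ab}(\nu,n;\nu',m)+q_{ba}(\nu',m;\nu,n)=1$.

**Lemma 1.** *In every problem, for all $a\neq b$ and all $t,n,m\ge1$,*

$$\mathbb P\{N_a(t)\ge n,\ N_b(t)<m\}\le q_{ab}(\nu_a,n;\nu_b,m). \tag{4}$$

*Consequently, if $\operatorname E(\nu')<\operatorname E(\nu)$, then*

$$1-q_{ab}(\nu,n;\nu',m)\le S_{\nu',\nu}(n+m)/m. \tag{5}$$

*Proof.* Let $i<n$ attain the minimum in $P_{a,n}$. On the event in (4), arm $a$ received its $(i+1)$th draw when arm $b$ had some number $l<m$ of draws. Hence $P_{a,n}=(G_{a,i},-a)\succ(G_{b,l},-b)\succeq P_{b,m}$.

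For (5), give arm $a$ the distribution $\nu$ and all other arms the distribution $\nu'$. If there are fewer than $m$ suboptimal draws in the first $t=n+m$ rounds, the event in (4) occurs. Apply Markov's inequality. ∎

The next lemma links different problems, even when $K=2$.

**Lemma 2.** *Let $L$ be odd, let $\xi_0,\dots,\xi_L\in\mathcal D$ and let $n_0,\dots,n_L\ge1$. Put $a_i=a$ for even $i$ and $a_i=b$ for odd $i$. Then*

$$1-q_{ab}(\xi_0,n_0;\xi_L,n_L)\le\sum_{i=1}^L\big(1-q_{a_{i-1}a_i}(\xi_{i-1},n_{i-1};\xi_i,n_i)\big).$$

*Proof.* Take one seed and $L+1$ independent reward sequences with distributions $\xi_0,\dots,\xi_L$. Let $P^i$ be the priority $P_{a_i,n_i}$ computed from sequence $i$. If $P^{i-1}\succ P^i$ for all $i$, then $P^0\succ P^L$. Apply the union bound. ∎

Two facts about reasonable policies follow. The first is that a better arm comes first even with a polynomial handicap.

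**Lemma 3.** *Let the policy be reasonable, let $\operatorname E(\nu')<\operatorname E(\nu)$ and let $\delta>0$. If $n\to\infty$ and $m\ge n^\delta$, then $q_{ab}(\nu,n;\nu',m)\to1$.*

*Proof.* Choose an odd $L$ with $(2/3)^L<\delta$. Choose $\xi_0=\nu,\xi_1,\dots,\xi_L=\nu'$ in $\mathcal D$ with strictly decreasing means, and put $n_i=\lceil n^{(2/3)^i}\rceil$. By (5), the $i$th term in Lemma 2 is $O(\sqrt{n_{i-1}}/n_i)$, which tends to $0$. Since $m\ge n_L$, monotonicity in $m$ concludes. ∎

The second is that every arm comes first when it asks only for a polylogarithmic number of draws.

**Proposition 1.** *Let the policy be reasonable, let $\nu,\nu'\in\mathcal D$ have interior means and let $C>0$. If $n\to\infty$ and $1\le m\le(\log n)^C$, then $q_{ab}(\nu,n;\nu',m)\to0$.*

*Proof.* By monotonicity we may take $m=\lfloor(\log n)^C\rfloor$. Choose $x<y<z$ in $I$ such that the means of $\nu$ and $\nu'$ lie in $(x,y)$, and put $l=\lceil\sqrt{\log n}\rceil$. By Lemma 3,

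$$q_{ba}(\nu^y,n;\nu,n)\to1\qquad\text{and}\qquad q_{ba}(\nu',m;\nu^x,l)\to1.$$

Lemma 2, applied to the sequence $(\nu^y,n),(\nu,n),(\nu',m),(\nu^x,l)$ with labels $b,a,b,a$, gives

$$q:=q_{ba}(\nu^y,n;\nu^x,l)\ \ge\ q_{ab}(\nu,n;\nu',m)-o(1).$$

It remains to show that $q\to0$. Replace $\nu^x$ by $\nu^z$. By (5),

$$q':=q_{ba}(\nu^y,n;\nu^z,l)=1-q_{ab}(\nu^z,l;\nu^y,n)\le S_{\nu^y,\nu^z}(l+n)/n=O(n^{-1/2}).$$

The numbers $q$ and $q'$ are probabilities of the same event, which involves fewer than $l$ rewards of arm $a$. The data-processing inequality, used as in Garivier, Ménard and Stoltz (2019), yields

$$l\operatorname{KL}(\nu^x,\nu^z)\ \ge\ q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}\ \ge\ q\log\frac1{q'}-\log2.$$

Hence $q=O(l/\log n)\to0$. ∎

## 4. Lower bounds

The first bound concerns one arm of one problem, as does the bound of Lai and Robbins.

**Theorem 1.** *Consider a reasonable clock-free policy and a problem with $\mu^\star\in I$. For every suboptimal arm $b$ with $\mu_b\in I$,*

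$$\lim_{T\to\infty}\frac{\log\mathbb E[N_b(T)]}{\log\log T}=\infty.$$

The second bound says that problems in disjoint ranges of means must share a single logarithm.

**Theorem 2.** *Consider a reasonable clock-free policy. Let $\nu_1^-,\nu_1^+,\dots,\nu_k^-,\nu_k^+\in\mathcal D$ have interior means, strictly increasing in this order. Let $r_1,\dots,r_k$ be rates such that $S_{\nu_i^-,\nu_i^+}(T)=O(r_i(T))$ for each $i$. Then*

$$r_1\circ\cdots\circ r_k\,(T)\ge\log T\qquad\text{for all large }T.$$

Both theorems are proved in Appendix A.

## 5. Attainable rates

A *specification* is a sequence $([x_j,y_j],r_j)_{j\ge1}$, where each $[x_j,y_j]\subset I$ is a compact interval, possibly a point, and each $r_j$ is a rate. We require it to be dense: every nonempty open subinterval of $I$ contains some $[x_j,y_j]$.

A policy *meets* the specification if, for every $j$, every problem in $\mathcal D$ and every arm $a$,

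$$\mu_a<x_j\ \text{ and }\ y_j<\mu^\star\quad\Longrightarrow\quad\mathbb E[N_a(T)]=O(r_j(T)).$$

A *chain* is a finite sequence $c=(j_1,\dots,j_k)$ with $y_{j_i}<x_{j_{i+1}}$ for all $i<k$. We write $r_c=r_{j_1}\circ\cdots\circ r_{j_k}$, and $r_c(s)=s$ for the empty chain. The *chain condition* is:

$$\text{for every chain }c,\qquad r_c(T)\ge\log T\ \text{ for all large }T. \tag{6}$$

### 5.1. The quota algorithm

Assume (6). By density, any nonempty chain $c$ can be extended on the left by some index $j$. Then $\sqrt{r_c(s)}\ge r_j(r_c(s))\ge\log s$ for large $s$, so that $r_c(s)\ge(\log s)^2$.

Only finitely many chains have all their entries at most $J$. We can therefore choose integers $s_1<s_2<\cdots$ such that $r_c(s)\ge(\log s)^2$ for each such chain and each integer $s\ge s_J$. Say that a chain is *available at $s$* if $s\ge s_j$ for each of its entries $j$. For $z\in\mathbb R$ and integers $s\ge1$, define the *quota*

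$$Q(z,s)=\min\big\{r_c(s):\ c\text{ is available at }s\text{ and all its intervals lie in }(z,\infty)\big\}.$$

The empty chain always qualifies. This is the shortest-path solution of a system of difference constraints, with composition in place of addition. By construction,

$$(\log s)^2\le Q(z,s)\le s. \tag{7}$$

Moreover, if $s\ge s_j$, $z<x_j$ and $z'>y_j$, then

$$Q(z,s)\le r_j(s)\qquad\text{and}\qquad Q(z,s)\le r_j\big(Q(z',s)\big). \tag{8}$$

The first inequality uses the chain $(j)$. For the second, put $j$ in front of a chain attaining $Q(z',s)$.

We estimate means by clipping, in the spirit of the truncated means of Bubeck, Cesa-Bianchi and Lugosi (2013):

$$Z_{a,n}=\frac1n\sum_{i=1}^n\max\big\{-n^{1/8},\min\{X_{a,i},n^{1/8}\}\big\}.$$

> **Algorithm 2: The quota algorithm.**
>
> Let $\sigma(n,z)=\min\{s\ge1:Q(z,s)>n\}$ and $\theta(z)=1/(1+e^{-z})$.
>
> Run Algorithm 1 with $G_{a,0}=0$ and, for $n\ge1$,
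> $$G_{a,n}=\theta(Z_{a,n})-\sigma(n,Z_{a,n}).$$

The integer $\sigma(n,z)$ is finite by (7). Each arm reports the first level $s$ at which its quota is unfilled. The lowest level is served first, and within a level the arm with the larger estimate is served first.

### 5.2. Regret analysis

**Theorem 3.** *Fix $K\ge2$, a model as in Section 2.1 and a specification. The following are equivalent.*

1. *Some clock-free policy meets the specification.*
2. *The chain condition (6) holds.*

*When they hold, Algorithm 2 satisfies*

$$\mathbb E[N_a(T)]\le r_j(T)+O(1)\qquad\text{whenever }\mu_a<x_j\text{ and }y_j<\mu^\star,$$

*for any number of arms and any integrable reward distributions.*

The proof is in Appendix B. For guarantees of this form, nothing is gained from randomization, from treating the arms differently, or from using the whole empirical distribution as empirical `KL-UCB` does.

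We give three consequences. The first concerns a rate common to all problems.

**Corollary 1.** *Let $r$ be a rate. Some clock-free policy has $R_T=O(r(T))$ on every problem in $\mathcal D$ if and only if every iterate $r\circ\cdots\circ r$ is eventually at least $\log T$.*

*Proof.* Apply Theorem 3 to the pairs $(\{x\},r)$ with $x\in I$ rational. ∎

**Example 3.** The $k$th iterate of $\exp\sqrt{\log T}$ is $\exp((\log T)^{2^{-k}})$. The $k$th iterate of $\exp\exp\sqrt{\log\log T}$ is $\exp\exp((\log\log T)^{2^{-k}})$. Both rates are therefore attainable. The second iterate of $\exp((\log\log T)^C)$ is $\exp((C\log\log\log T)^C)=o(\log T)$, so this rate is not attainable for any $C$.

The second consequence lets the rate improve with the gap. Define $A(v)=v$ on $[0,1]$ and $A(v)=1+A(\log v)$ for $v>1$. This is a continuous increasing bijection of $[0,\infty)$. For $\alpha>0$ and large $T$, put

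$$\log^{[\alpha]}T=A^{-1}\big(A(T)-\alpha\big).$$

This is the classical construction of fractional iterates through Abel's equation [see Kneser (1950)]. We have $\log^{[1]}=\log$ and $\log^{[\alpha]}\circ\log^{[\beta]}=\log^{[\alpha+\beta]}$.

The relation $A'(v)=A'(\log v)/v$ gives $A'\le1$, and then $A'(v)\le1/(v\log v\log\log v)$ for $v\ge e^e$. Hence $A(T)-A(\sqrt T)\to0$. It follows that $\log^{[\alpha]}$, set equal to $1$ for small $T$, is a rate.

**Corollary 2.** *(a) Let $F$ be a continuous, strictly increasing function from the closure of $I$ into $[0,1]$. There is a clock-free policy such that, on every problem,*

$$\mathbb E[N_a(T)]=O\big(\log^{[\alpha]}T\big)\qquad\text{for all }0<\alpha<F(\mu^\star)-F(\mu_a).$$

*(b) Suppose that $F(I)=(0,1)$, and let $\nu',\nu\in\mathcal D$ have interior means $\mu'<\mu$. No clock-free policy with the guarantee in (a) has $S_{\nu',\nu}(T)=O(\log^{[\alpha]}T)$ for some $\alpha>F(\mu)-F(\mu')$.*

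*Proof.* For (a), use the pairs $([x,y],\log^{[F(y)-F(x)]})$ with $x<y$ rational in $I$. Along a chain the exponents add up to at most $1$, so (6) holds. Conclude by continuity of $F$.

For (b), such a policy would be reasonable. Choose one pair of distributions with interior means below $\mu'$ and one with interior means above $\mu$. By (a), their exponents can be made arbitrarily close to $F(\mu')$ and $1-F(\mu)$. Together with $\alpha$, the three exponents then add up to more than $1$, contradicting Theorem 2. ∎

For rewards in $[0,1]$ one may take $F(x)=x$. An arm with gap $\Delta$ is then drawn $O(\log^{[\alpha]}T)$ times in expectation for every $\alpha<\Delta$. This exponent cannot be raised for one pair of distributions with interior means without being lowered for another.

The third consequence is that Theorem 1 is sharp.

**Corollary 3.** *Let $z\in I$ and let $\omega(T)\to\infty$. There is a clock-free policy with $R_T=o(T^\beta)$ for all $\beta>0$ on every problem, such that*

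$$\mathbb E[N_a(T)]\le(\log T)^{\omega(T)}+O(1)\qquad\text{whenever }\mu_a<z<\mu^\star.$$

*Proof.* By decreasing $\omega$, we may assume that it is nondecreasing and at most $\log\log T$. Then $r(T)=(\log T)^{\omega(T)}$, set equal to $1$ for small $T$, is a rate. Use the pair $(\{z\},r)$ together with all pairs $(\{x\},T^{1/l})$, where $x\in I$ is rational and $l\ge2$ is an integer.

A chain contains the first pair at most once. Its composition is therefore $T^\beta$ or $r(T^\beta)^{\gamma}$ for some $\beta,\gamma>0$. Both eventually exceed $\log T$. ∎

## 6. Indices that know the date of their last draw

We now let the index of an arm depend on one more number: the round at which that arm was last drawn. The index still does not change while the arm waits.

In this section $\mathcal D$ is the set of all distributions on $[0,1]$. We write $\widehat\mu_a(t)$ for the empirical mean, and $U_a(t)$ for the empirical `KL-UCB` index, that is, (1) with $\Pi_{\mathcal D}$ the identity and $f(t)=\log t$. Round $t$ belongs to *stage* $j(t)=\min\{j\ge1:t\le j!\}$ and carries the *price* $p(t)=2t/j(t)!$.

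> **Algorithm 3: Empirical `KL-UCB` with one update per round.**
>
> All indices start at $1$. At round $t$, draw the arm $a$ with the largest index, ties going to the smallest label. With $j=j(t)$, replace the index of this arm only by
> $$\begin{cases}0&\text{if }N_a(t)<j^3\text{ and }U_a(t)>p(t),\\ \widehat\mu_a(t)-2j&\text{if }N_a(t)\ge j^3\text{ and }\widehat\mu_a(t)>p(t),\\ \widehat\mu_a(t)-2j-2&\text{if }N_a(t)\ge j^3\text{ and }\widehat\mu_a(t)\le p(t),\\ -2j-5/2&\text{if }N_a(t)<j^3\text{ and }U_a(t)\le p(t).\end{cases}$$

Within a stage the price rises, and the best arm typically keeps the play until the price reaches its mean. The other arms are thus called at a date $t$ with $p(t)\approx\mu^\star$, and the date tells them which value they must beat. Comparing an arm with an estimate of $\mu^\star$ is the principle of `DMED` [Honda and Takemura (2010)]. Here the estimate is passed on through waiting times alone.

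**Theorem 4.** *For every problem with rewards in $[0,1]$ and $\mu^\star<1$, and every suboptimal arm $a$, Algorithm 3 satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\le\frac1{\mathcal K_{\inf}(\nu_a,\mu^\star)}.$$

The proof is in Appendix C.

## 7. Conclusion

For bounded rewards, the optimality of `KL-UCB` can be kept while updating only the index of the arm just drawn. It cannot be kept if the index also ignores the date. Polylogarithmic regret is then lost on every problem with interior means and a suboptimal arm, and the attainable specifications are exactly those that satisfy the chain condition.

All these statements are asymptotic. Algorithms 2 and 3 are designed to locate the boundary, and we make no claim about their behavior at moderate horizons.

## Appendix: Technical proofs

### A. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose that, for some $C>0$, we have $\mathbb E[N_b(T)]\le(\log T)^C$ along a sequence $T\to\infty$. Put $n=\lceil T/K\rceil$ and $m=\lfloor(\log n)^{C+1}\rfloor$.

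By Markov's inequality, $\mathbb P\{N_b(T)\ge m\}\to0$ along this sequence. Some arm has at least $n$ draws at time $T$. Since the policy is reasonable, the probability that a suboptimal arm does tends to $0$. Therefore, by (4),

$$1-o(1)\le\sum_{a:\,\mu_a=\mu^\star}\mathbb P\{N_a(T)\ge n,\ N_b(T)<m\}\le\sum_{a:\,\mu_a=\mu^\star}q_{ab}(\nu_a,n;\nu_b,m).$$

The right-hand side tends to $0$ by Proposition 1, a contradiction. ∎

*Proof of Theorem 2.* Put $v_k=T$ and $v_{i-1}=r_i(v_i)$ for $i=k,\dots,1$. All the $v_i$ tend to infinity with $T$, and we must show that $v_0\ge\log T$ eventually. Let

$$n_i=\lfloor v_i/2\rfloor,\qquad m_i=\lceil v_{i-1}^{3/2}\rceil.$$

We apply Lemma 2 to the sequence

$$(\nu_k^+,n_k),\ (\nu_k^-,m_k),\ (\nu_{k-1}^+,n_{k-1}),\ \dots,\ (\nu_1^+,n_1),\ (\nu_1^-,m_1),$$

which has $2k-1$ links, an odd number. The links are of two kinds.

*From $(\nu_i^+,n_i)$ to $(\nu_i^-,m_i)$.* For large $T$ we have $v_{i-1}\le\sqrt{v_i}$, and hence $n_i+m_i\le v_i$. By (5), this link contributes $O(r_i(v_i)/m_i)=O(v_{i-1}^{-1/2})$.

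*From $(\nu_i^-,m_i)$ to $(\nu_{i-1}^+,n_{i-1})$.* The mean strictly decreases, and $n_{i-1}\ge\sqrt{m_i}$ for large $T$. By Lemma 3, this link contributes $o(1)$.

Thus $q_{12}(\nu_k^+,n_k;\nu_1^-,m_1)\to1$. If $v_0<\log T$ for infinitely many $T$, then $m_1\le(\log n_k)^2$ for all large such $T$. This contradicts Proposition 1. ∎

### B. Proof of Theorem 3

*Necessity.* By density, a policy that meets the specification is reasonable. Given a chain $(j_1,\dots,j_k)$, choose points $z_1^-<z_1^+<\dots<z_k^-<z_k^+$ in $I$ with $[x_{j_i},y_{j_i}]\subset(z_i^-,z_i^+)$. Theorem 2, applied with $\nu_i^\pm=\nu^{z_i^\pm}$, gives (6).

*Sufficiency.* Consider any number of arms with integrable rewards. By dominated convergence, $\mathbb E[Z_{b,n}]\to\mu_b$ for each arm $b$. Hoeffding's inequality then gives, for each $\varepsilon>0$ and all large $n$,

$$\mathbb P\{|Z_{b,n}-\mu_b|\ge\varepsilon\}\le2\exp(-\varepsilon^2n^{3/4}/8). \tag{9}$$

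Fix $j$ and $a$ with $\mu_a<x_j$ and $y_j<\mu^\star$, and fix an optimal arm $a^\star$. Let

$$\Omega_T=\big\{Z_{a^\star,m}>y_j\text{ for all }m\ge(\log T)^2\big\}.$$

By (9), $\mathbb P(\Omega_T^c)=o(1/T)$.

Work on $\Omega_T$. Suppose that arm $a$ is drawn during the first $T$ rounds, at a moment when it has $n\ge1$ draws and $z=Z_{a,n}<x_j$. We claim that

$$n<\max\{s_j,r_j(T)\}. \tag{10}$$

Let $m<T$ be the number of draws of $a^\star$ at that moment. We have $m\ge1$, because undrawn arms have index $0$ and all other indices are negative. Put $z'=Z_{a^\star,m}$, $s=\sigma(n,z)$ and $s'=\sigma(m,z')$.

Since $a$ is drawn, $\theta(z)-s\ge\theta(z')-s'$. The function $\theta$ is strictly increasing with values in $(0,1)$, and $s,s'$ are integers. Hence $s'\ge s$, with strict inequality if $z'>z$. Also $n<Q(z,s)$ by the definition of $\sigma$. There are three cases.

- If $s<s_j$, then $n<Q(z,s)\le s<s_j$ by (7).
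- If $s\ge s_j$ and $m\ge(\log T)^2$, then $z'>y_j>z$. Hence $s'>s$, which implies $Q(z',s)\le m$. By (8), $n<r_j(Q(z',s))\le r_j(T)$.
- If $s\ge s_j$ and $m<(\log T)^2$, then $Q(z',T)>m$ by (7). Hence $s\le s'\le T$. By (8), $n<r_j(s)\le r_j(T)$.

This proves (10). Each value of $n$ corresponds to at most one draw of $a$, so

$$\mathbb E[N_a(T)]\le1+s_j+r_j(T)+\sum_{n\ge1}\mathbb P\{Z_{a,n}\ge x_j\}+T\,\mathbb P(\Omega_T^c).$$

The series converges by (9), and the last term tends to $0$. ∎

### C. Proof of Theorem 4

Write $\widehat\nu_{b,n}$ and $\widehat\mu_{b,n}$ for the empirical distribution and the mean of the first $n$ rewards of arm $b$. Since a suboptimal arm exists, $\mu^\star\in(0,1)$.

We use two published results. The first is Proposition 1 of Cappé et al. (2013): for an optimal arm $b$ and all $u>0$,

$$\mathbb P\{n\,\mathcal K_{\inf}(\widehat\nu_{b,n},\mu^\star)\ge u\}\le e(n+2)e^{-u}. \tag{11}$$

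It is stated there with the infimum restricted to finitely supported distributions, which can only increase $\mathcal K_{\inf}$. The second is the variational formula of Honda and Takemura (2010), also proved in Garivier et al. (2022): for $\nu\in\mathcal D$ and $\mu\in(0,1)$,

$$\mathcal K_{\inf}(\nu,\mu)=\sup_{0\le\lambda<1}\int\varphi_{\lambda,\mu}\,\mathrm d\nu,\qquad\varphi_{\lambda,\mu}(x)=\log\Big(1-\lambda\frac{x-\mu}{1-\mu}\Big). \tag{12}$$

The usual statement includes $\lambda=1$, which by concavity does not change the supremum.

Fix $0<\kappa<\mathcal K_{\inf}(\nu_a,\mu^\star)$. By (12) and bounded convergence, we can choose $\lambda<1$ and $\varepsilon>0$ such that every positive gap exceeds $3\varepsilon$ and

$$\int\varphi_{\lambda,\mu^\star-\varepsilon}\,\mathrm d\nu_a>\kappa. \tag{13}$$

**Step 1: good events.** For $j\ge3$, let $\mathcal G_j$ be the event on which both of the following hold:

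- $|\widehat\mu_{b,n}-\mu_b|<\varepsilon$ for all arms $b$ and all $n\ge j^3$;
- $n\,\mathcal K_{\inf}(\widehat\nu_{b,n},\mu^\star-\varepsilon)<\log((j-1)!)$ for all optimal arms $b$ and all $1\le n<j^3$.

If $\operatorname E(\nu')>\mu^\star$, the mixture $(1-\varepsilon)\nu'+\varepsilon\nu$ has mean greater than $\mu^\star-\varepsilon$. Convexity of the divergence therefore gives $\mathcal K_{\inf}(\nu,\mu^\star-\varepsilon)\le(1-\varepsilon)\mathcal K_{\inf}(\nu,\mu^\star)$ for every $\nu\in\mathcal D$. With Hoeffding's inequality and (11), this yields

$$\mathbb P(\mathcal G_j^c)=O\Big(e^{-2\varepsilon^2j^3}+j^6\big((j-1)!\big)^{-1/(1-\varepsilon)}\Big),\qquad\text{so that}\qquad\sum_j(j+1)!\,\mathbb P(\mathcal G_j^c)<\infty. \tag{14}$$

In Steps 2 and 3, $j$ exceeds a constant that depends only on the problem and on $\varepsilon$.

**Step 2: the end of stage $j$.** During stage $j$, call an arm *asleep* if its latest draw took place in this stage and fell under one of the last two cases of Algorithm 3. Call it *awake* otherwise. Sleeping arms have index at most $-2j-1$, and awake arms have index at least $-2j-1/2$. A sleeping arm is therefore drawn only if all arms are asleep.

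In the last $j!/2$ rounds of the stage the price is at least $1$, so every arm drawn there falls asleep. Hence all arms are asleep at the end of the stage.

Now assume $\mathcal G_j$. An optimal arm drawn in stage $j$ at a price at most $\mu^\star-\varepsilon$ stays awake. Indeed, with at least $j^3$ draws its empirical mean exceeds $\mu^\star-\varepsilon$. With fewer draws its upper confidence bound exceeds $\mu^\star-\varepsilon$, because $\log t>\log((j-1)!)$.

Consider the rounds of stage $j$ whose price lies in $[\mu^\star-2\varepsilon,\mu^\star-\varepsilon]$. There are at least $\varepsilon j!/2-1$ of them. The optimal arms are awake throughout these rounds, so no sleeping arm is drawn. A suboptimal arm falls asleep as soon as a draw in these rounds leaves it with at least $j^3$ draws. It thus takes at most $j^3$ of them. Consequently, some optimal arm $a^\circ$ ends stage $j$ with at least $(j+1)^3$ draws.

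**Step 3: stage $j+1$, on $\mathcal G_j$.** At the start of this stage, the index of $a^\circ$ exceeds $\mu^\star-\varepsilon-2(j+1)$. It continues to do so after every draw at a price at most $\mu^\star-\varepsilon$. Arm $a$ starts the stage with an index below $\mu_a+\varepsilon-2(j+1)$, which is smaller. So in stage $j+1$, arm $a$ is drawn only at prices above $\mu^\star-\varepsilon$.

Throughout the stage, the index of $a^\circ$ exceeds $\mu^\star-\varepsilon-2(j+2)$. Once $a$ falls asleep, its index is below $\mu_a+\varepsilon-2(j+2)$, and it is not drawn again in this stage.

Hence every draw of $a$ in stage $j+1$, except at most one, leaves it awake. The second case of Algorithm 3 is excluded, because it would require $\widehat\mu_a(t)>\mu^\star-\varepsilon$ with $N_a(t)\ge(j+1)^3$. So such a draw has $U_a(t)>p(t)>\mu^\star-\varepsilon$. If it is the $n$th draw of $a$ and $t\le T$, then

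$$n\,\mathcal K_{\inf}(\widehat\nu_{a,n},\mu^\star-\varepsilon)\le\log T.$$

**Step 4: summation.** Stage $j+1$ has at most $(j+1)!$ rounds. Therefore

$$\mathbb E[N_a(T)]\le O(1)+j(T)+\sum_j(j+1)!\,\mathbb P(\mathcal G_j^c)+\sum_{n\ge1}\mathbb P\big\{n\,\mathcal K_{\inf}(\widehat\nu_{a,n},\mu^\star-\varepsilon)\le\log T\big\}.$$

We have $j(T)=o(\log T)$, and the first series is finite by (14).

For $n\ge(\log T)/\kappa$, formula (12) shows that the event in the last series implies $\int\varphi_{\lambda,\mu^\star-\varepsilon}\,\mathrm d\widehat\nu_{a,n}\le\kappa$. The integrand is bounded on $[0,1]$. By (13) and Hoeffding's inequality, this event has probability exponentially small in $n$. The last series is thus at most $(\log T)/\kappa+O(1)$. Letting $\kappa$ increase to $\mathcal K_{\inf}(\nu_a,\mu^\star)$ completes the proof. ∎
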